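\documentclass{amsart}

\usepackage{amssymb,amsthm}
\usepackage{enumitem}
\usepackage{mathptmx}
\usepackage{natbib}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}

\newcommand{\cH}{\mathcal{H}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{The Law of Maturity for Dice and Pearson's Chi-Square}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A model for throws of a die obeys the \textit{law of maturity} if a face that lags behind its expected count is always at least as likely as usual, and a face that is ahead is at most as likely. We characterize these models asymptotically, under finite exchangeability, for every fixed die with at least four faces, fair or loaded. As the number of throws grows, each such model approaches a mixture of independent throws conditioned on Pearson's chi-square statistic being below a threshold. The approximation is in total variation, on any fixed fraction of the throws smaller than one. Conversely, every such mixture is approached by models that obey the law strictly. The reason is that each bet on which the law holds forces a reflection symmetry in the limit. The characterization also holds for the pairwise \textit{gambler's belief} on loaded dice with rational probabilities and at least three faces, although it fails for that belief on fair dice. Under infinite exchangeability we prove an exact counterpart for the same dice and beliefs, assuming rational probabilities and a continuous prior density: the reverse belief, with indifference at ties, holds if and only if the forecasts are linear in the counts, with a slope that may depend on the data.
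\end{abstract}

\maketitle

\section{Introduction}

According to the \textit{law of maturity}, an outcome that has lagged behind is due. When there are more than two outcomes, as at a roulette table, this belief takes at least two forms:

\begin{itemize}
  \item A number that has come up less than its share is now more likely than usual, and a number that has come up more is less likely.
  \item Of two numbers, the one that lags further behind is the more likely.
\end{itemize}

Infinite exchangeability supports the opposite belief. This was shown by \citet{rw} for streaks and by \citet{op} [hereafter, OP] for counts under a symmetric prior. \citet{bswp} [hereafter, BSWP] showed that finite exchangeability does support the law of maturity. For $N$ exchangeable tosses of a coin with a symmetric prior, they proved that the gambler's belief holds iff the number of heads is \textit{tighter than the Binomial}$(N,1/2)$. This paper asks which exchangeable models support the law when the coin is replaced by a die, possibly a loaded one.

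Both forms of the law are statements about bets. Fix positive probabilities $p=(p_1,\ldots,p_k)$, the nominal shares of the faces. A \textit{fair bet} is a function $f$ on $\{1,\ldots,k\}$ with $\sum_i p_if(i)=0$. For a history $\x_n=(x_1,\ldots,x_n)$, let $c=(c_1,\ldots,c_k)$ be its counts. The bet has so far paid $c\cdot f=\sum_{m\le n}f(x_m)$.

\begin{definition}[gambler's belief]
  \label{def:gambler}
  The \textit{gambler's belief} holds for $f$ if, after every history of positive probability, $E[f(X_{n+1})|\x_n]$ and $-c\cdot f$ have the same sign (positive, negative or zero). The \textit{weak gambler's belief} only requires that $(c\cdot f)\,E[f(X_{n+1})|\x_n]\le 0$.
\end{definition}

\begin{definition}[reverse gambler's belief]
  \label{def:reverse}
  The \textit{reverse gambler's belief} holds for $f$ if, after every history of positive probability, $E[f(X_{n+1})|\x_n]$ and $c\cdot f$ have the same sign.
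\end{definition}

The first form of the law concerns the \textit{face bets} $f_i=1_{\{i\}}-p_i$. The second concerns the \textit{duels} $f_{ij}=1_{\{i\}}/p_i-1_{\{j\}}/p_j$, $i\ne j$. For a fair die, the duels give the definitions of OP and BSWP.

Definitions \ref{def:gambler} and \ref{def:reverse} prescribe only signs, so one might expect them to leave the shape of the prior largely free. We show that they usually do not. For the face bets of any die with $k\ge4$, the weak gambler's belief forces the model to depend on the counts only through Pearson's statistic, asymptotically as $N\to\infty$ (Theorem \ref{thm:necessary}). The models that remain are mixtures of independent throws conditioned to pass a chi-square test, and all of these occur as limits (Theorem \ref{thm:sufficient}). Under infinite exchangeability there is an exact counterpart for rational $p$ and continuous prior densities (Theorem \ref{thm:reverse}).

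Several earlier results are close to these. \citet{rabin} models the gambler's fallacy by sampling without replacement, and \citet{np} axiomatize mean reversion for coins. The finite de Finetti theorem of \citet{df80} approximates $o(N)$ throws, on which maturity is invisible, whereas we describe a positive fraction of them. Johnson's sufficientness postulate \citep{zabell} and the theorem of \citet{dy} characterize Dirichlet priors by restricting the functional form of the forecasts. In Theorem \ref{thm:reverse} a functional form is deduced from signs. For a single real signal, \citet{ch} relate a sign condition on posterior means to symmetry and unimodality. The mechanism here is that the symmetries forced by different bets generate a large group.

Section \ref{model} describes the models. Section \ref{results} states the results and Section \ref{discussion} discusses them. The proofs are collected at the end.

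\section{Exchangeable models for a die}
\label{model}

The fair bets form a Euclidean space $\cH$ of dimension $d=k-1$, with $\ip{f}{g}=\sum_i p_if(i)g(i)$. Summarize the first $n$ throws by
\[ S_n=(c_i/p_i-n)_{i\le k}\in\cH . \]
Then $\ip{f}{S_n}=c\cdot f$, and Pearson's statistic is
\[ \chi^2_n=\sum_i\frac{(c_i-np_i)^2}{np_i}=\frac{|S_n|^2}{n}. \]
Let $P_0$ be the law of independent throws from $p$. Under $P_0$, $S_n/\sqrt n$ converges to the standard normal distribution on $\cH$. For two laws on sequences, $\|P-Q\|_n$ denotes the total variation distance between their first $n$ throws.

\begin{definition}[Pearson mixture]
  \label{def:pearson}
  For $r\in[0,\infty]$, let $Q_{N,r}$ be the law of $N$ throws under $P_0$, conditioned on $\chi^2_N\le r$. If this event is empty, condition on $\chi^2_N$ taking its least possible value. For a probability $\mu$ on $[0,\infty]$, the \textit{Pearson mixture} is $Q_{N,\mu}=\int Q_{N,r}\,\mu(dr)$.
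\end{definition}

Similarly, let $\cN_r$ be the standard normal distribution on $\cH$ conditioned on $|z|^2\le r$, with $\cN_0$ the point mass at $0$, and let $\cN_\mu=\int\cN_r\,\mu(dr)$.

For a fair coin, being tighter than the Binomial means that the density with respect to $P_0$ decreases with $\chi^2_N$. Such a law is a Pearson mixture. Thus Definition \ref{def:pearson} is one of many possible ways to extend the condition of BSWP to dice. Conditioning on the largest deviation being small would be another.

\begin{definition}[linear forecasts]
  \label{def:linear}
  A model has \textit{linear forecasts} if, for every history, there is a number $\lambda(\x_n)$ such that
  \[ P(X_{n+1}=i|\x_n)=p_i+\lambda(\x_n)(c_i-np_i),\qquad i=1,\ldots,k. \]
\end{definition}

In this case $E[f(X_{n+1})|\x_n]=\lambda(\x_n)\,c\cdot f$. Hence $\lambda<0$ gives the gambler's belief for every fair bet, and $\lambda>0$ gives the reverse belief for every fair bet. An urn with $a$ balls in proportions $p$ has $\lambda=-1/(a-n)$. The Dirichlet$(ap)$ prior has $\lambda=1/(a+n)$.

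\section{Results}
\label{results}

\subsection{Rigid Families of Bets}

For a nonzero fair bet $f$, let $r_f$ be the orthogonal reflection of $\cH$ in the hyperplane $f^\perp$.

\begin{definition}[rigid family]
  \label{def:rigid}
  A family $\cB$ of nonzero fair bets is \textit{rigid} if it spans $\cH$, it cannot be split into two nonempty mutually orthogonal parts, and the group generated by $\{r_f:f\in\cB\}$ is infinite.
\end{definition}

The first two conditions say that the bets cover all faces and are linked to each other. The third fails only for the finite reflection groups, which are classified. This leaves few exceptions.

\begin{proposition}
  \label{prop:dice}
  \leavevmode
  \begin{enumerate}[label=(\alph*)]
    \item If $k\ge4$, the face bets are rigid for every $p$.
    \item If $k\ge4$, the duels are rigid unless $p$ is uniform, or $k\in\{4,5\}$ and $p$ is proportional to a permutation of $(1,2+\sqrt5,\ldots,2+\sqrt5)$.
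    \item If $k=3$, both families are rigid unless $p$ is proportional to the tangents of the angles of an acute triangle whose angles are rational multiples of $\pi$.
  \end{enumerate}
  In particular, both families are rigid if $k\ge3$ and $p$ is rational and not uniform.
\end{proposition}

\subsection{Gambler's Belief}

The main result assumes neither a symmetric prior nor that the marginal law of a throw is $p$.

\begin{theorem}[necessity of Pearson mixtures]
  \label{thm:necessary}
  Fix $k$, $p$, a rigid family $\cB$ and $\alpha\in(0,1)$. For each $N$, let $P_N$ be an exchangeable law for $N$ throws under which the weak gambler's belief holds for every $f\in\cB$. Then:
  \begin{enumerate}[label=(\alph*)]
    \item the laws of $S_N/\sqrt N$ are tight, and each of their limit points is $\cN_\mu$ for some $\mu$;
    \item $\inf_\mu\|P_N-Q_{N,\mu}\|_{\lfloor\alpha N\rfloor}\to0$ as $N\to\infty$.
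  \end{enumerate}
\end{theorem}

Since the sequence $P_N$ is arbitrary, the convergence in (b) is uniform over all such models. The converse holds in a strong form.

\begin{theorem}[sufficiency of Pearson mixtures]
  \label{thm:sufficient}
  Fix $k\ge2$, $p$ and $\alpha\in(0,1)$. For every sequence $\mu_N$ of probabilities on $[0,\infty]$, there are exchangeable laws $P_N$, with full support and linear forecasts with $\lambda<0$, such that $\|P_N-Q_{N,\mu_N}\|_{\lfloor\alpha N\rfloor}\to0$.
\end{theorem}

Together, the theorems show that four classes of models have the same asymptotic behavior on $\lfloor\alpha N\rfloor$ throws: those with the weak belief for one rigid family, those with the strict belief for all fair bets, those with linear forecasts and $\lambda<0$, and the Pearson mixtures. For example, an exchangeable model in which each lagging roulette number is due, and each leading number is held back, is close to one in which the same is true of red, of the dozens and of every other bet.

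Rigidity cannot be dropped from Theorem \ref{thm:necessary}. For a fair die, the reflections of the duels merely permute the faces.

\begin{proposition}
  \label{prop:fair}
  Let $k\ge3$, let $p$ be uniform, and let $P_N$ be $P_0$ conditioned on $\max_ic_i\le N/k+\sqrt N$. The weak gambler's belief holds for all duels, but both conclusions of Theorem \ref{thm:necessary} fail.
\end{proposition}

\subsection{Dice with Many Faces}

Let $G$ be standard normal on $\cH$. If the throws are drawn without replacement from a population of size $M$ with proportions $p$, and $1-N/M\to V$, then $S_N/\sqrt N$ converges to $\sqrt V\,G$. The next result compares the limits in Theorem \ref{thm:necessary} with mixtures of these laws. It is in the spirit of the finite forms of Schoenberg's theorem in \citet{df87}.

\begin{proposition}
  \label{prop:urn}
  For every $\mu$, one can construct $Z\sim\cN_\mu$ together with $G$ and a variable $V\in[0,1]$ independent of $G$, so that for every fair bet $f$,
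  \[ E\ip{f}{Z-\sqrt V\,G}^2\le\frac{8|f|^2}{k-1}. \]
\end{proposition}

Hence, when $k$ is large and $N\to\infty$, the law of maturity for the faces leaves essentially one possibility for the total payoff of any single bet. It is distributed as if the throws came from an urn of known composition and unknown size, which is the model of \citet{rabin} with an uncertain urn.

\subsection{Reverse Gambler's Belief}

Now let the throws be infinitely exchangeable. By de Finetti's theorem, they are independent given a random vector $\theta$ in the simplex. OP showed that, for the duels of a fair die, symmetry of the prior suffices for the reverse gambler's belief. For a rigid family the situation is very different.

\begin{theorem}[reverse gambler's belief]
  \label{thm:reverse}
  Let $p$ be rational and let $\cB$ be a rigid family of bets with rational values. Assume that the prior for $\theta$ has a density that is continuous on the open simplex. The following are equivalent.
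  \begin{enumerate}[label=(\roman*)]
    \item For every $f\in\cB$, $E[f(X_{n+1})|\x_n]=0$ whenever $c\cdot f=0$.
    \item The reverse gambler's belief holds for every $f\in\cB$.
    \item For some function $\psi$, the prior density is
    \[ \frac{1}{\theta_1\cdots\theta_k}\;\psi\Big(\sum_ip_i\log\frac{p_i}{\theta_i}\Big). \]
    \item The forecasts are linear, with $\lambda>0$.
  \end{enumerate}
\end{theorem}

By Proposition \ref{prop:dice}, this applies to the face bets of every rational die with $k\ge4$, and to the duels of every rational loaded die with $k\ge3$. The Dirichlet$(ap)$ prior corresponds to $\psi(t)\propto e^{-at}$. Its mixtures over $a$, used by \citet{good}, correspond to completely monotone $\psi$.

\section{Discussion}
\label{discussion}

\citet{tk} attribute the gambler's fallacy to the expectation that samples will be representative of their source. This leaves open how representativeness is to be measured. For long exchangeable sequences, Theorems \ref{thm:necessary} and \ref{thm:sufficient} settle the matter. Someone who holds the law of maturity for the faces of a die with $k\ge4$ acts, asymptotically, as if assured that the completed record will pass Pearson's test at some unknown level. The chi-square statistic appears nowhere in the assumptions.

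The results also refine the contrast between finite and infinite exchangeability drawn by BSWP. In both cases a rigid family of bets makes the model radial, with Pearson's statistic as the radius in the first case and the Kullback--Leibler divergence in the second. Maturity further requires the radial profile to decrease, while reverse maturity puts no condition on $\psi$.

Some questions remain open. Theorems \ref{thm:necessary} and \ref{thm:sufficient} are proved for fixed $k$ and $\alpha<1$, and come with no rate. They do not classify the models for a fixed $N$. Apart from the duels of a fair die, we do not know whether the exceptions in Proposition \ref{prop:dice} admit limits other than $\cN_\mu$. Finally, the proof of Theorem \ref{thm:reverse} uses both rationality and continuity, and we make no claim without them.

\section*{Proofs}

An angle is called rational if it is a rational multiple of $\pi$. A rigid family requires $d\ge2$. Part (a) of the first lemma is due to \citet{ep}, and we include a short proof.

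\begin{lemma}
  \label{lem:group}
  Let $\cB$ be rigid.
  \begin{enumerate}[label=(\alph*)]
    \item The group generated by the $r_f$, $f\in\cB$, is dense in the orthogonal group $O(\cH)$.
    \item If $p$ and the bets are rational, two bets in $\cB$ make an irrational angle.
  \end{enumerate}
\end{lemma}

\begin{proof}[Lemma \ref{lem:group}]
(a) The closure $\Gamma$ of the group is infinite and compact, so its Lie algebra $\mathfrak g$ is nonzero. Choose $A\in\mathfrak g$ and $f\in\cB$ with $Af\ne0$. The reflections associated with $e^{tA}f$ lie in $\Gamma$, and for some $t$ this vector makes an irrational angle with $f$. Hence $\Gamma$ contains $O(F)$, acting trivially on $F^\perp$, for some plane $F$.

Suppose that $O(F)\subset\Gamma$ with $2\le\dim F<d$. Since $\cB$ spans and does not split, some $f\in\cB$ lies neither in $F$ nor in $F^\perp$. Put $F'=F+\R f$. The space $\mathfrak g\cap\mathfrak{so}(F')$ is invariant under $O(F)$. It contains $\mathfrak{so}(F)$, and also $\mathfrak{so}(r_fF)\ne\mathfrak{so}(F)$. The quotient $\mathfrak{so}(F')/\mathfrak{so}(F)\cong F$ is irreducible under $O(F)$, so $\mathfrak{so}(F')\subset\mathfrak g$ and $O(F')\subset\Gamma$. Induction on $\dim F$ gives $\Gamma=O(\cH)$.

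(b) The trace of a product of reflections $r_f$ is rational. Write $r_f=I-2uu^*$ with $u=f/|f|$ and expand. The trace equals $d$ plus a signed sum of products of numbers $2\ip{u}{u'}$. If all angles were rational, these numbers would be algebraic integers, so every trace would be an integer. This contradicts (a).
\end{proof}

\begin{proof}[Proposition \ref{prop:dice}]
Both families span $\cH$ and do not split. Suppose that the group is finite. We use the classification of finite irreducible reflection groups \citep[Sections 1.12 and 2.7]{hum}. In rank $d\ge3$, the roots lying in the plane spanned by two roots make angles that are multiples of $\pi/m$ for some $m\le5$, and $m=5$ occurs only when $d\le4$.

(a) The unit vectors $u_i=f_i/|f_i|$ satisfy $\ip{u_i}{u_j}=-s_is_j$ for $i\ne j$, where $s_i=\sqrt{p_i/(1-p_i)}$. Hence each $s_is_j$ is either $\cos72^\circ$ or at least $1/2$. For any four faces, expanding $|\sum u_i|^2\ge0$ shows that their six products $s_is_j$ sum to at most $2$. Since $5\cos72^\circ+1/2>2$, all products equal $\cos72^\circ$. Then $p$ is uniform and $s_is_j=1/(k-1)$. This is a contradiction, because $\cos72^\circ$ is irrational.

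(b) The duels among three faces $i,j,l$ are the sides of a triangle. Since $\ip{f_{ij}}{f_{il}}=1/p_i$ and $|f_{ij}|^2=1/p_i+1/p_j$, the triangle is acute and its angle $\beta_i$ satisfies
\begin{equation}
  \label{eq:angles}
  \cos^2\beta_i=\frac{p_jp_l}{(p_i+p_j)(p_i+p_l)},\qquad
  \tan\beta_i=p_i\sqrt{\frac{p_i+p_j+p_l}{p_ip_jp_l}}.
\end{equation}
The only acute triangles whose angles are multiples of $\pi/m$, $m\le5$, are $(60^\circ,60^\circ,60^\circ)$ and $(36^\circ,72^\circ,72^\circ)$. Also $\tan72^\circ/\tan36^\circ=2+\sqrt5$. So any three of the probabilities are equal or are proportional to $(1,2+\sqrt5,2+\sqrt5)$ in some order. If the second case occurs, then one face is lighter than all the others in this ratio, and $m=5$ gives $k\le5$.

(c) Here $\cH$ is a plane and $f_l\perp f_{ij}$, so the lines of the two families make the same angles. The group is finite iff $\beta_1,\beta_2,\beta_3$ are rational angles, and \eqref{eq:angles} gives the claim.

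Finally, let $k=3$ and let $p$ be rational. If $\beta_i$ is a rational angle, then $2\cos2\beta_i$ is a rational algebraic integer, so $\beta_i\in\{30^\circ,45^\circ,60^\circ\}$. The three angles sum to $180^\circ$ only if all are $60^\circ$, that is, if $p$ is uniform.
\end{proof}

Let $\varphi_\tau$ be the density of $\sqrt\tau\,G$. For $\tau\in(0,1)$ and a probability $\nu$ on $\cH$, define
\[ L_\tau(y,z)=\frac{\varphi_{1-\tau}(z-y)}{\varphi_1(z)},\qquad \Lambda_\tau(y)=\int L_\tau(y,z)\,\nu(dz). \]
The kernel $L_\tau$ has Gaussian decay in $z$, locally uniformly in $y$, so $\Lambda_\tau$ is smooth. If $Z\sim\nu$ is independent of $G$, then $\varphi_\tau\Lambda_\tau$ is the density of $\tau Z+\sqrt{\tau(1-\tau)}\,G$. The next two lemmas also hold along subsequences, with the same proofs.

\begin{lemma}
  \label{lem:local}
  Let $P_N$ be exchangeable, let $S_N/\sqrt N$ converge in law to $\nu$, and put $n=\lfloor\tau N\rfloor$.
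  \begin{enumerate}[label=(\alph*)]
    \item The pair $(S_n,S_N)/\sqrt N$ converges in law to $\varphi_\tau(y)L_\tau(y,z)\,dy\,\nu(dz)$.
    \item If $P_N'$ is another exchangeable sequence with the same limit $\nu$, then $\|P_N-P_N'\|_n\to0$.
  \end{enumerate}
\end{lemma}

\begin{proof}[Lemma \ref{lem:local}]
Given $S_N$, the throws have the same law under $P_N$ as under $P_0$. Hence the likelihood ratio of the first $n$ throws, given $S_N=\sqrt Nz$, with respect to $P_0$ is
\[ \ell_N(y,z)=\frac{P_0(S_{N-n}=\sqrt N(z-y))}{P_0(S_N=\sqrt Nz)},\qquad y=S_n/\sqrt N. \]
By Stirling's formula, $\ell_N-L_\tau\to0$ uniformly over attainable $(y,z)$ in bounded sets.

Let $Y_N$ have the law of $S_n/\sqrt N$ under $P_0$, and let $Z_N$ have the law of $S_N/\sqrt N$ under $P_N$. Realize the two sequences on independent spaces so that $Y_N\to Y\sim\varphi_\tau$ and $Z_N\to Z\sim\nu$ almost surely. Then $\ell_N(Y_N,Z_N)\to L_\tau(Y,Z)$ almost surely. All these variables have mean $1$, so Scheff\'e's lemma gives convergence in $L^1$. This proves (a), since $\ell_N$ is the density of the joint law under $P_N$ with respect to the law of $(Y_N,Z_N)$.

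Integrating over the second space shows that the likelihood ratio of $P_N$ on $n$ throws, evaluated at $Y_N$, converges in $L^1$ to $\Lambda_\tau(Y)$. The same is true for $P_N'$, which proves (b).
\end{proof}

\begin{lemma}
  \label{lem:reflection}
  In the setting of Lemma \ref{lem:local}, assume that $E|S_N|^2=O(N)$ and that the weak gambler's belief holds for a nonzero bet $f$. Then
  \begin{equation}
    \label{eq:sign}
    \ip{f}{y}\,\partial_f\Lambda_\tau(y)\le0\qquad\text{for all }y\in\cH,\ \tau\in(0,1),
  \end{equation}
  and $\nu$ is invariant under $r_f$.
\end{lemma}

\begin{proof}[Lemma \ref{lem:reflection}]
By exchangeability,
\[ E[\ip{f}{S_N-S_n}|\x_n]=(N-n)E[f(X_{n+1})|\x_n]. \]
Hence, for every continuous $\phi\ge0$ with compact support,
\[ E\Big[\phi\Big(\frac{S_n}{\sqrt N}\Big)\frac{\ip{f}{S_n}}{\sqrt N}\,\frac{\ip{f}{S_N-S_n}}{\sqrt N}\Big]\le0. \]
The second moment bound makes the integrand uniformly integrable. Apply Lemma \ref{lem:local}(a) and the identity $\ip{f}{z-y}L_\tau=(1-\tau)\partial_fL_\tau$, where the derivative is in $y$. The result is
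\[ \int\phi(y)\varphi_\tau(y)\ip{f}{y}\,\partial_f\Lambda_\tau(y)\,dy\le0, \]
which proves \eqref{eq:sign}.

By \eqref{eq:sign} and continuity, $\partial_f\Lambda_\tau$ vanishes on $f^\perp$. Put $u=y/(1-\tau)$ and $s=\tau/(2(1-\tau))$. We obtain
\[ \int\ip{f}{z}\,e^{\ip{u}{z}-s|z|^2}\,\nu(dz)=0\qquad\text{for all }u\in f^\perp,\ s>0. \]
Let $z^\perp$ be the projection of $z$ on $f^\perp$. Consider the images of the measures $\ip{f}{z}^+\nu(dz)$ and $\ip{f}{z}^-\nu(dz)$ under $z\mapsto(z^\perp,|z|^2)$. Their Laplace transforms are finite and equal on an open set, so the images are equal. This map is injective on each side of $f^\perp$ and identifies $z$ with $r_fz$. Therefore $r_f$ exchanges the two measures. Dividing by $|\ip{f}{z}|$ shows that $r_f$ preserves $\nu$ outside $f^\perp$, and $r_f$ fixes $f^\perp$ pointwise.
\end{proof}

\begin{lemma}
  \label{lem:pearson}
  The set of laws $\cN_\mu$ is weakly compact. If $\mu_N\to\mu$ weakly on $[0,\infty]$, then $S_N/\sqrt N$ converges in law to $\cN_\mu$ under $Q_{N,\mu_N}$.
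\end{lemma}

\begin{proof}[Lemma \ref{lem:pearson}]
The map $r\mapsto\cN_r$ is weakly continuous on the compact space $[0,\infty]$, which gives the first claim. If $r_N\to r$, then $S_N/\sqrt N$ converges to $\cN_r$ under $Q_{N,r_N}$. For $r>0$ this is the central limit theorem. For $r=0$ it holds because the least value of $\chi_N^2$ is $O(1/N)$. So expectations of a bounded continuous function converge uniformly in $r$, and the second claim follows.
\end{proof}

\begin{proof}[Theorem \ref{thm:necessary}]
For $f\in\cB$, the weak belief gives
\[ E\ip{f}{S_{n+1}}^2\le E\ip{f}{S_n}^2+\max_if(i)^2. \]
Since $\cB$ spans $\cH$, it follows that $E|S_N|^2=O(N)$. This proves tightness.

Let $\nu$ be the limit along a subsequence. By Lemma \ref{lem:reflection}, $\nu$ is invariant under every $r_f$, $f\in\cB$. By Lemma \ref{lem:group}(a), it is invariant under $O(\cH)$. Hence $\Lambda_\tau(y)$ depends only on $|y|$. Taking $y=tf$ with $t>0$ in \eqref{eq:sign} shows that it is nonincreasing in $|y|$.

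A nonnegative, nonincreasing radial function is a mixture of indicators of centered balls, with the whole space allowed. Since $\varphi_\tau\Lambda_\tau$ is the density of $\tau Z+\sqrt{\tau(1-\tau)}\,G$, the law of $\sqrt\tau\,Z+\sqrt{1-\tau}\,G$ is of the form $\cN_{\mu_\tau}$. Letting $\tau\to1$ and using Lemma \ref{lem:pearson} gives $\nu=\cN_\mu$ for some $\mu$. This proves (a).

Along the same subsequence, Lemmas \ref{lem:pearson} and \ref{lem:local}(b) give $\|P_N-Q_{N,\mu}\|_{\lfloor\alpha N\rfloor}\to0$. Every subsequence has a further subsequence of this kind, so (b) follows.
\end{proof}

Write $p_*=\min_ip_i$ and $(a)_m=a(a-1)\cdots(a-m+1)$. For real $a\ge2N/p_*$, the formula
\[ U_a(\x_n)=\frac{\prod_i(ap_i)_{c_i}}{(a)_n},\qquad n\le N, \]
defines an exchangeable law with full support. This is the urn model, and it satisfies
\begin{equation}
  \label{eq:urn}
  U_a(\x_n,i)-p_iU_a(\x_n)=-(c_i-np_i)\,\frac{U_a(\x_n)}{a-n}.
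\end{equation}
Theorem \ref{thm:sufficient} will be proved with signed combinations of urns. For $A\ge2/p_*$, let $u_A=U_{AN}(\x_N)/P_0(\x_N)$, and write $q=\chi_N^2$.

\begin{lemma}
  \label{lem:urn}
  \leavevmode
  \begin{enumerate}[label=(\alph*)]
    \item With $s=1/(2(A-1))$, we have $u_A-(1+2s)^{d/2}e^{-sq}\to0$ as $N\to\infty$, uniformly for bounded $q$.
    \item If $A<A'$, there are $C,\kappa>0$ such that $u_A\le Ce^{-\kappa q}u_{A'}$ for all $N$ and $\x_N$.
  \end{enumerate}
\end{lemma}

\begin{proof}[Lemma \ref{lem:urn}]
Put $\rho_i=c_i/(Np_i)\in[0,A/2]$. Then $\sum_ip_i\rho_i=1$ and $N\sum_ip_i(\rho_i-1)^2=q$. Let $F_A(t)=\int_0^t\log(1-v/A)\,dv$. Apply the trapezoidal rule to
\[ \log u_A=\sum_i\sum_{m<c_i}\log\Big(1-\frac{m}{ANp_i}\Big)-\sum_{m<N}\log\Big(1-\frac{m}{AN}\Big). \]
Uniformly in $\x_N$, it gives
\[ \log u_A=N\sum_ip_i\big[F_A(\rho_i)-F_A(1)\big]-\frac12\sum_i\log\Big(1-\frac{\rho_i}A\Big)+\frac12\log\Big(1-\frac1A\Big)+O\Big(\frac1N\Big). \]
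Expand $F_A$ around $1$. The linear term cancels, and $F_A''(t)=-1/(A-t)$. Since $1+2s=A/(A-1)$, this gives (a). For (b), the logarithmic terms are bounded and $(F_A-F_{A'})''\le-(1/A-1/A')$ on $[0,1/p_*]$.
\end{proof}

Call $h(q)=\sum_{l=0}^mw_le^{-s_lq}$ \textit{admissible} if $0<s_0<\cdots<s_m\le p_*/4$, $w_0>0$, $h'<0$ on $[0,\infty)$, and $h(|z|^2)\varphi_1(z)$ is a probability density. Note that $h>0$, because $h$ decreases to $0$.

\begin{lemma}
  \label{lem:dense}
  Every $\cN_\mu$ is a weak limit of laws $h(|z|^2)\varphi_1(z)\,dz$ with $h$ admissible.
\end{lemma}

\begin{proof}[Lemma \ref{lem:dense}]
Let $D(r)=P(|G|^2\le r)$. The law associated with $h$ is $\cN_\mu$ with $\mu(dr)=-h'(r)D(r)\,dr$. Put $s_0=p_*/8$. For a nonzero polynomial $R$ and $\epsilon>0$, define $h$ by $h(\infty)=0$ and
\[ -h'(r)=Ce^{-s_0r}\Big[R\Big(\frac{1-e^{-\epsilon r}}\epsilon\Big)^2+\epsilon\Big], \]
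where $C$ normalizes. This is a finite sum of exponentials with rates $s_0+l\epsilon$, and the coefficient of $e^{-s_0r}$ is positive. So $h$ is admissible for small $\epsilon$.

As $\epsilon\to0$, dominated convergence shows that the mixing density tends in $L^1$ to a multiple of $R(r)^2e^{-s_0r}D(r)$. The measure $e^{-s_0r}D(r)\,dr$ has an exponential moment, so polynomials are dense in its $L^2$ space. Hence every probability density on $(0,\infty)$ is an $L^1$ limit of such mixing densities. Absolutely continuous laws are weakly dense among probabilities on $[0,\infty]$, which completes the proof.
\end{proof}

\begin{proof}[Theorem \ref{thm:sufficient}]
Let $\mathcal L_N$ be the set of exchangeable laws with full support and linear forecasts with $\lambda<0$. It contains the urns $U_a$.

Fix an admissible $h$. Put $A_l=1+1/(2s_l)$ and $v_l=w_l(1+2s_l)^{-d/2}$, and define
\[ P_N=\sum_lv_l\,U_{A_lN}. \]
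This signed measure is exchangeable, and its total mass is $\sum_lv_l=\int h(|z|^2)\varphi_1(z)\,dz=1$. We claim that, for all large $N$, all $\x_N$ and all $\tau\in[0,1]$,
\begin{equation}
  \label{eq:positive}
  \sum_lv_l\,u_{A_l}>0\qquad\text{and}\qquad\sum_l\frac{v_l\,u_{A_l}}{A_l-\tau}>0.
\end{equation}
We have $v_0>0$, and $A_0$ is the largest of the $A_l$. By Lemma \ref{lem:urn}(b), there is $q_0$, independent of $N$ and $\tau$, such that the term $l=0$ dominates both sums when $q\ge q_0$. For $q\le q_0$, Lemma \ref{lem:urn}(a) shows that the sums converge uniformly to $h(q)$ and to
\[ \sum_l\frac{2s_lw_le^{-s_lq}}{1+2s_l(1-\tau)}=-2\int_0^\infty h'\big(q+2(1-\tau)t\big)e^{-t}\,dt. \]
Both limits are continuous and positive on $[0,q_0]\times[0,1]$. This proves \eqref{eq:positive}.

The first inequality says that $P_N$ is a probability with full support. Take $\tau=n/N$ in the second, multiply by $P_0(\x_N)$, and sum over all continuations of $\x_n$. This gives $\sum_lv_lU_{A_lN}(\x_n)/(A_lN-n)>0$. By \eqref{eq:urn}, $P_N\in\mathcal L_N$. Moreover, Lemma \ref{lem:urn}(a) and the central limit theorem show that $S_N/\sqrt N$ converges under $P_N$ to $h(|z|^2)\varphi_1(z)\,dz$.

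By Lemma \ref{lem:dense} and a diagonal argument, for every $\mu$ there are $P_N\in\mathcal L_N$ under which $S_N/\sqrt N$ converges to $\cN_\mu$. Now let $\mu_N$ be arbitrary. Every subsequence has a further subsequence along which $\mu_N$ converges to some $\mu$. Along it, Lemmas \ref{lem:pearson} and \ref{lem:local}(b) give
\[ \inf_{P\in\mathcal L_N}\|P-Q_{N,\mu_N}\|_{\lfloor\alpha N\rfloor}\to0. \]
Hence this convergence holds along the whole sequence.
\end{proof}

\begin{proof}[Proposition \ref{prop:fair}]
Suppose that $c_i<c_j$ after $\x_n$. We compare the $P_0$-probabilities of the conditioning event after $(\x_n,i)$ and after $(\x_n,j)$. Condition on which of the remaining throws fall in $\{i,j\}$ and on the outcomes of the others. The event is then empty or has the form $|\delta+B|\le b$. Here $b$ is the same in both cases, $B$ is a sum of independent fair signs, and $\delta$ is the current difference between the two counts. The probability of this event does not increase when $|\delta|$ increases by $2$, and $|\delta|$ is larger by $2$ after $(\x_n,j)$. Hence $P_N(\x_n,i)\ge P_N(\x_n,j)$, which is the weak belief.

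The limit $Z$ of $S_N/\sqrt N$ is the standard normal conditioned on the simplex $\{\max_iz_i\le k\}$. It is not spherically symmetric, so (a) fails. If (b) held, then Lemmas \ref{lem:local} and \ref{lem:pearson} would make $\alpha Z+\sqrt{\alpha(1-\alpha)}\,G$ spherically symmetric. Characteristic functions show that $Z$ would then be spherically symmetric too.
\end{proof}

\begin{proof}[Proposition \ref{prop:urn}]
Let $R$ be independent of $G$ and have the law of the norm under $\cN_\mu$. Then $R$ is stochastically smaller than $|G|$. Put $Z=RG/|G|$ and $V=\min(R^2/d,1)$, so that
\[ Z-\sqrt V\,G=\Big[(R-\sqrt d)^++\sqrt V(\sqrt d-|G|)\Big]\frac G{|G|}. \]
The direction $G/|G|$ is independent of the bracket, and $E\ip{f}{G/|G|}^2=|f|^2/d$. Since $E(|G|-\sqrt d)^2\le E(|G|^2-d)^2/d=2$, the bracket has second moment at most $8$.
\end{proof}

For Theorem \ref{thm:reverse}, parametrize the open simplex by $\eta\in\cH$:
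\[ \theta_i=p_ie^{\eta_i-K(\eta)},\qquad K(\eta)=\log\sum_jp_je^{\eta_j}=\sum_ip_i\log\frac{p_i}{\theta_i}. \]
The function $K$ is real-analytic, has a positive definite Hessian, and tends to infinity with $|\eta|$. Near $0$, $K(\eta)=|\eta|^2/2+O(|\eta|^3)$. Also
\[ \partial_fK=\sum_i\theta_if(i),\qquad\theta^c=p^ce^{\ip{\eta}{S_n}-nK(\eta)}. \]
The measure $d\eta$ is a constant multiple of $d\theta/(\theta_1\cdots\theta_k)$. Let $g$ be the prior density with respect to $d\eta$. It is continuous, and condition (iii) says that $g$ is a function of $K$.

Let $\sigma_f(\eta)$ be the other point of the line $\eta+\R f$ at which $K$ equals $K(\eta)$, with $\sigma_f(\eta)=\eta$ if $\partial_fK(\eta)=0$. Thus $\sigma_f(\eta)=\eta+sf$, where $s$ is the unique zero of $\int_0^1\partial_fK(\eta+usf)\,du$. This expression has a positive derivative in $s$. By the implicit function theorem, $\sigma_f$ is an analytic involution. It fixes $0$, and its derivative there is $r_f$.

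Involutions of this kind generate the group of a random walk in \citet{fim}, and \citet{ghr} relate that group to a reflection group by linearization. The use of circle dynamics for a pair of chord involutions goes back to \citet{john}.

\begin{lemma}
  \label{lem:ties}
  If condition (i) of Theorem \ref{thm:reverse} holds, then $g\circ\sigma_f=g$ for every $f\in\cB$.
\end{lemma}

\begin{proof}[Lemma \ref{lem:ties}]
Consider the finite signed measure $\xi(d\eta)=\partial_fK(\eta)\,g(\eta)\,d\eta$. Condition (i) says that $\int\theta^c\,d\xi=0$ for every $c$ in the semigroup $\mathcal C=\{c\in\mathbb Z_{\ge0}^k:c\cdot f=0\}$. By Gordan's lemma, $\mathcal C$ has finitely many generators $c^1,\ldots,c^m$. The image of $\xi$ under $\Pi(\eta)=(\theta^{c^1},\ldots,\theta^{c^m})$ is a signed measure on $[0,1]^m$ whose moments all vanish. Hence it is zero.

The semigroup $\mathcal C$ contains a positive multiple of $p$, so it spans the rational hyperplane $\{c\cdot f=0\}$. Therefore $\Pi(\eta)=\Pi(\eta')$ iff $\log\theta-\log\theta'\in\R f$. Equivalently, $K(\eta)=K(\eta')$ and $\eta-\eta'\in\R f$. It follows that $\Pi$ is a continuous injective function of $\Pi'(\eta)=(\eta^\perp,K(\eta))$, where $\eta^\perp$ is the projection on $f^\perp$. So the image of $\xi$ under $\Pi'$ is also zero.

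On each of the regions $\{\partial_fK>0\}$ and $\{\partial_fK<0\}$, the map $\Pi'$ is a diffeomorphism onto the same open set, with absolute Jacobian $|\partial_fK|/|f|$. The image of $\xi$ thus has density $|f|\,(g(\eta)-g(\sigma_f\eta))$, where $\eta$ is the preimage in the first region. This density vanishes almost everywhere, and continuity completes the proof.
\end{proof}

\begin{lemma}
  \label{lem:radial}
  Let $p$ and $\cB$ be as in Theorem \ref{thm:reverse}. A continuous function $g$ on $\cH$ that is invariant under every $\sigma_f$, $f\in\cB$, is a function of $K$.
\end{lemma}

\begin{proof}[Lemma \ref{lem:radial}]
By Lemma \ref{lem:group}(b), some $f,f'\in\cB$ make an irrational angle. Define
\[ T=\sigma_f\sigma_{f'},\qquad W=(\partial_{f'}K)\,f-(\partial_fK)\,f'. \]
Both the map $T$ and the flow of the vector field $W$ preserve $K$ and each plane parallel to $f$ and $f'$. In such a plane, the minimizer of $K$ is fixed by both. Every other level set of $K$ in the plane is a closed analytic curve and a single orbit of $W$. Each involution reverses the orientation of this curve, so $T$ acts on it as an orientation-preserving analytic diffeomorphism.

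\textit{Step 1: $g$ is invariant under the flow of $W$.} The derivative of $T$ at $0$ is a rotation through an irrational angle, so no power $T^m$, $m\ge1$, is the identity. By analyticity, the fixed set of each $T^m$ is closed and nowhere dense. By Baire's theorem, the nonperiodic points of $T$ are dense. Consider the curve through such a point.

If the rotation number of $T$ on the curve is irrational, every orbit is dense, by Denjoy's theorem for $C^2$ circle diffeomorphisms \citep[Section 12.1]{kh}. Then $g$ is constant on the curve. If the rotation number is rational, some $T^m$ has a fixed point on the curve. It has only finitely many, since it is analytic and is not the identity there. Between two consecutive fixed points, every $T^m$-orbit converges to the two endpoints, forward and backward in time. Hence $g$ is constant on each closed arc, and again on the curve.

So $g$ is constant along the flow lines through a dense set of points. By continuity, it is constant along all of them.

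\textit{Step 2: conjugates of $W$ span the level sets.} The linear part of $W$ at $0$ is the skew map $J\eta=\ip{f'}{\eta}f-\ip{f}{\eta}f'$. Let $\gamma$ be a product of the involutions, and let $\rho$ be its derivative at $0$. The analytic field $\gamma_*W$ has linear part $\rho J\rho^{-1}$, and its flow preserves both $K$ and $g$.

Fix a unit vector $v$. As $\rho$ ranges over $O(\cH)$, the vectors $\rho J\rho^{-1}v$ span $v^\perp$. By Lemma \ref{lem:group}(a), we can choose $d-1$ such fields $W_1,\ldots,W_{d-1}$ whose linear parts, evaluated at $v$, form a basis of $v^\perp$. The analytic function
\[ \Delta=\det(\nabla K,W_1,\ldots,W_{d-1}) \]
is then nonzero at $\epsilon v$ for small $\epsilon>0$. At any point where $\Delta\ne0$, composing the $d-1$ flows parametrizes a neighborhood of that point in its level set of $K$. So $g$ is locally constant on the level set at such points.

\textit{Step 3: conclusion.} For $t>0$ and a unit vector $w$, let $\eta(t,w)$ be the point on the ray through $w$ at which $K=t$. This map is analytic. Hence $\Delta(\eta(t,v))\ne0$ for all $t$ outside a discrete subset of $(0,\infty)$. Fix such a $t$ and a great circle through $v$. Along the circle, $\Delta(\eta(t,\cdot))$ has finitely many zeros. So $g(\eta(t,\cdot))$ is piecewise constant and continuous, and therefore constant. These circles cover the unit sphere, so $g$ is constant on $\{K=t\}$. By continuity, this holds for every $t$.
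\end{proof}

\begin{proof}[Theorem \ref{thm:reverse}]
It is immediate that (iv) implies (ii) and that (ii) implies (i). Lemmas \ref{lem:ties} and \ref{lem:radial} show that (i) implies (iii).

Assume (iii), and absorb a constant so that $g=\psi(K)$. Let $f$ be any fair bet, and let $dA$ denote surface measure. By the coarea formula and the divergence theorem,
\begin{align*}
  \frac{P(\x_n)}{P_0(\x_n)}\,E[f(X_{n+1})|\x_n]
  &=\int\partial_fK\;\psi(K)\,e^{\ip{\eta}{S_n}-nK}\,d\eta\\
  &=\int_0^\infty\psi(t)e^{-nt}\int_{\{K=t\}}e^{\ip{\eta}{S_n}}\frac{\partial_fK}{|\nabla K|}\,dA\,dt\\
  &=\int_0^\infty\psi(t)e^{-nt}\,\ip{f}{S_n}\int_{\{K<t\}}e^{\ip{\eta}{S_n}}\,d\eta\,dt.
\end{align*}
The first integral converges absolutely. If $S_n=0$, the last line vanishes, so the forecast is $p$ and any $\lambda>0$ will do. Otherwise the last line equals $\ip{f}{S_n}$ times a finite positive number that does not depend on $f$. Taking $f$ to be each face bet gives (iv).
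\end{proof}

\end{document}
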